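# A Short Proof of Deterministic Coresets for Stochastic Matrices and Sparse PageRank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lang, Baykal, Abu Samra, Tannous, Feldman and Rus gave a deterministic, parallelizable algorithm for Personalized PageRank on a graph with $n$ nodes and out-degree at most $s$. It returns a distribution with $O(1/\varepsilon^2)$ non-zero entries and $\ell_2$ residual at most $\varepsilon$, using $O(ns/\varepsilon^2)$ time and $O(n)$ working memory.

We give a short, self-contained proof of their theorem. We repeatedly select the node whose residual is largest, a rule known as the hunger game of Li and Propp. Because an average never exceeds a maximum, each step adds at most $2$ to the squared norm of the unnormalized residual. The proof needs neither the Perron–Frobenius theorem nor a convergence theorem from convex optimization, and the algorithm computes no inner products. The running time also improves to $O(n/\varepsilon^2)$, and to $O((n/P+\log P)/\varepsilon^2)$ on $P\le n$ processors when the links of each node are stored in an array.

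**Keywords:** PageRank · Coresets · Stochastic matrices · Greedy algorithms

## 1 Introduction

**Matrix notation.** We use $[n]$ for $\{1,\dots,n\}$ and $e_1,\dots,e_n$ for the standard basis of $\mathbb{R}^n$. The zero vector is $0_n$ and the identity matrix is $I_n$. Column $j$ of a matrix $A$ is written $A_{\bullet j}$.

**Stochastic matrix.** A vector with non-negative entries summing to $1$ is a *distribution vector*, and a square matrix whose columns are all of this kind is *column-stochastic*. The *residual* of $z$ with respect to such a matrix $A$ is $Az-z$. A distribution vector with zero residual is a *stable state*.

**Problem setup.** A surfer on a graph with $n$ nodes either follows a link or jumps to a node drawn from a fixed distribution. These moves define a column-stochastic matrix $\Psi$ (Definition 1), whose stable state is the Personalized PageRank vector. The task is to find a distribution vector $z$ with $\|\Psi z-z\|_2\le\varepsilon$. If $z$ has few non-zero entries, its weighted support is called a *coreset*. Throughout, we take $0<\varepsilon\le\sqrt2$. For larger $\varepsilon$, every distribution vector is a solution.

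The main theorem of Lang et al. [7, Theorem 2] solves this problem deterministically when every out-degree is at most $s$. Their algorithm takes $O(ns/\varepsilon^2)$ time, or $O((n/P+\log P)s/\varepsilon^2)$ time on $P\le n$ processors, and uses $O(n)$ memory besides the read-only input. Its output has at most $\lceil 8/\varepsilon^2-1\rceil$ non-zero entries.

**Our result.** We prove all of these guarantees with a simpler algorithm and a shorter argument (Theorem 2). The factor $s$ disappears from both time bounds, and the output has at most $\lceil 2/\varepsilon^2\rceil$ non-zero entries. As in [7], the error is that of the residual, not the distance to the stable state.

**Our Techniques.** Let $B=\Psi-I_n$. We look for a short sequence of columns of $B$ whose sum $r$ is small. If each new column has non-positive inner product with the current sum, then $\|r\|_2^2$ grows at most linearly. This is the classical argument behind the perceptron [10] and Blackwell's approachability theorem [4].

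The work lies in finding such a column. In [7], the Perron–Frobenius theorem places the origin in the convex hull of the columns, and the Frank–Wolfe method [5] searches all of them for the best one. Making that search fast requires formulas for the inner products of columns and a cache of their sums.

For a stochastic matrix, a suitable column can be read off from $r$ itself. The number $r^\top B_{\bullet j}$ is a weighted average of the entries of $r$, minus $r_j$. It is therefore non-positive whenever $r_j$ is the largest entry. This instance of the discrete maximum principle replaces the existence theorem, the search over columns, the formulas and the cache.

**Related work.** The iteration we use is the *hunger game* of Li and Propp [8], started from zero. They bound the entries of $r$ from below and use conservation of their sum to bound them from above, which gives a bound that grows with $n$. For an irreducible chain, they deduce that after $T$ steps the output is within $C/T$ of the stable state, where $C$ depends on the chain [8, Theorem 5.1]. Huang and Tian [6] study the periods of the game. Our contribution is the dimension-free estimate of Theorem 1, which we have not seen stated for this game, and the resulting proof of the theorem of [7]. Related greedy rules, which move all of a node's accumulated mass rather than one unit, appear in [1,3].

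Anikin et al. [2] also apply Frank–Wolfe to PageRank, and obtain faster bounds when in-degrees are bounded as well. Mirrokni et al. [9] treat the general approximate Carathéodory problem, and point to the perceptron analysis as an early proof of its $\ell_2$ case. Applied to $B$, these general methods still need the origin to lie in the convex hull, and still optimize over all columns in each step.

The averaged power method (see Polyak and Tremba [11]) has a short telescoping analysis and reaches $\ell_1$ residual $\varepsilon$ in $O(ns/\varepsilon)$ sequential time. Its output is dense, however, so it gives no coreset. A parallel version must also combine the contributions of many columns to the same coordinate, whereas our iteration reads one column at a time.

## 2 Preliminaries

We follow the conventions of [7, Section 2].

**Definition 1 (PageRank Matrix).** *An input $(G,d,v)$ consists of an $n\times n$ matrix $G$, each column of which is zero or a distribution vector, a damping factor $d\in(0,1)$, and a positive distribution vector $v$. Put $d_j=d$ if $G_{\bullet j}\neq 0_n$, and $d_j=0$ otherwise. The PageRank matrix $\Psi$ is the column-stochastic matrix with columns*
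$$\Psi_{\bullet j}=d_j\,G_{\bullet j}+(1-d_j)\,v. \tag{1}$$

**Definition 2 (Approximate PageRank).** *An $\varepsilon$-approximation for $(G,d,v)$ is a distribution vector $z$ with $\|\Psi z-z\|_2\le\varepsilon$.*

The vector $v$ is stored as an array. The non-zero entries of each column of $G$ are stored as an array of at most $s$ index–value pairs, in any order, where $1\le s\le n$. Arithmetic operations and comparisons have unit cost, and memory is counted in words. Parallel processors share memory and may read a cell simultaneously, but may not write to it simultaneously.

Stochasticity enters the analysis through the following lemma.

**Lemma 1.** *Let $A$ be column-stochastic and let $B=A-I_n$.*

*(a) For every $j$, we have $\|B_{\bullet j}\|_2^2\le 2$.*

*(b) If $r_j$ is a largest entry of $r\in\mathbb{R}^n$, then $r^\top B_{\bullet j}\le 0$.*

*Proof.* The numbers $A_{1j},\dots,A_{nj}$ are non-negative and sum to $1$. Hence
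$$\|B_{\bullet j}\|_2^2=\sum_i A_{ij}^2-2A_{jj}+1\le 2,
\qquad
r^\top B_{\bullet j}=\sum_i A_{ij}(r_i-r_j)\le 0. \qquad\square$$

**Outline of Presentation.** Section 3 constructs a coreset for any column-stochastic matrix (Algorithm 1 and Theorem 1). Section 4 counts the operations for PageRank, which completes the proof of the main result (Theorem 2). Section 5 is a supplement, showing that Lemma 1 also proves the guarantees for the particular algorithm of [7].

## 3 Algorithm

The algorithm distributes $T$ equal weights among the nodes. Each weight goes to a node whose residual is currently largest, with ties broken by smallest index.

---

**Algorithm 1** Input: column-stochastic matrix $A\in\mathbb{R}^{n\times n}$, accuracy $\varepsilon$

1. $T\leftarrow\lceil 2/\varepsilon^2\rceil$; $\;r\leftarrow 0_n$; $\;z\leftarrow 0_n$
2. **repeat** $T$ times:
3. $\qquad j\leftarrow\arg\max_{i\in[n]} r_i$
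4. $\qquad z_j\leftarrow z_j+1/T$
5. $\qquad r\leftarrow r+A_{\bullet j}-e_j$
6. **return** $z$

---

**Theorem 1.** *For every column-stochastic matrix $A$, Algorithm 1 returns a distribution vector $z$ with at most $T=\lceil 2/\varepsilon^2\rceil$ non-zero entries and $\|Az-z\|_2\le\varepsilon$.*

*Proof.* The output is an average of $T$ standard basis vectors, so it is a distribution vector with at most $T$ non-zero entries. Let $B=A-I_n$. Each iteration adds $e_j/T$ to $z$ and $B_{\bullet j}$ to $r$, so $r=TBz$ after every iteration. By Lemma 1, the index chosen on Line 3 satisfies
$$\|r+B_{\bullet j}\|_2^2=\|r\|_2^2+2\,r^\top B_{\bullet j}+\|B_{\bullet j}\|_2^2\le\|r\|_2^2+2 .$$
At the end, therefore, $\|r\|_2^2\le 2T$, and $\|Bz\|_2=\|r\|_2/T\le\sqrt{2/T}\le\varepsilon$. $\square$

## 4 Sparse Runtime

An iteration uses only one column of the matrix, so $\Psi$ never has to be formed.

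**Theorem 2.** *For every input $(G,d,v)$ and $0<\varepsilon\le\sqrt2$, Algorithm 1 with $A=\Psi$ deterministically computes an $\varepsilon$-approximation with at most $\lceil 2/\varepsilon^2\rceil$ non-zero entries. It takes $O(n/\varepsilon^2)$ time and $O(n)$ memory besides the read-only input. On $P\le n$ processors it takes $O((n/P+\log P)/\varepsilon^2)$ time, again with $O(n)$ memory.*

*Proof.* Theorem 1 gives the accuracy and the sparsity. We bound the cost on $P$ processors, the sequential case being $P=1$. Give each processor a block of at most $\lceil n/P\rceil$ coordinates. Initialization takes $O(n/P)$ time.

For Line 3, each processor finds the maximum of its block, and a binary tournament among the $P$ candidates finds $j$. This takes $O(n/P+\log P)$ time. Line 4 takes constant time.

By (1), Line 5 consists of three consecutive steps:

- Add $(1-d_j)v$ to $r$, block by block.
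- Add $d_jG_{ij}$ to $r_i$ for each stored pair $(i,G_{ij})$ of column $j$. There are at most $n$ pairs and their indices are distinct, so the processors can divide them evenly without write conflicts.
- Subtract $1$ from $r_j$.

Each step takes $O(n/P)$ time. There are $T=O(1/\varepsilon^2)$ iterations, which gives the time bounds. The memory consists of $r$, $z$ and $O(1)$ words per processor. $\square$

If the columns are stored as linked lists instead of arrays, one processor can perform the second step in $O(s)$ time. The sequential bound is unchanged, and the parallel bound becomes $O((n/P+\log P+s)/\varepsilon^2)$, which is still within that of [7].

## 5 The Original Algorithm

Theorem 2 of [7] is phrased as a statement about Algorithm 3 of that paper. For completeness, we prove it in that form too. Nothing above depends on this section.

Let $B=\Psi-I_n$. That algorithm starts with $z=c=0_n$ and $y_0=B_{\bullet 1}$, and runs for $T=\lceil 8/\varepsilon^2-1\rceil$ iterations. Iteration $t$ selects an index $j$ minimizing $c_j+B_{\bullet j}^\top y_{t-1}$ and sets $y_t=B_{\bullet j}$. It then adds $1/T$ to $z_j$ and $B^\top y_t$ to the cache $c$. The output is $z$.

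**Proposition 1.** *For $0<\varepsilon\le\sqrt2$, this deterministic algorithm returns an $\varepsilon$-approximation. It can be implemented with $O(n)$ working memory in $O(ns/\varepsilon^2)$ time, or in $O((ns/P+\log P)/\varepsilon^2)$ time on $P\le n$ processors.*

*Proof.* Put $r^{(t)}=y_1+\dots+y_t$, with $r^{(0)}=0_n$. Before iteration $t$ we have $c=B^\top r^{(t-1)}$, so $y_t$ is a column of $B$ whose inner product with $r^{(t-1)}+y_{t-1}$ is smallest. By Lemma 1(b), this inner product is non-positive. Cauchy–Schwarz and Lemma 1(a) then give
$$y_t^\top r^{(t-1)}\le-y_t^\top y_{t-1}\le 2,
\qquad\text{so}\qquad
\|r^{(t)}\|_2^2\le\|r^{(t-1)}\|_2^2+6 .$$
The output is a distribution vector with $Bz=r^{(T)}/T$. Since $T\ge 8/\varepsilon^2-1\ge 6/\varepsilon^2$, we get $\|Bz\|_2^2\le 6/T\le\varepsilon^2$.

To evaluate $B^\top y$ for a column $y$ of $B$, write $y$ into an array and compute $v^\top y$ once. By (1),
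$$B_{\bullet i}^\top y=d_i\,G_{\bullet i}^\top y+(1-d_i)\,v^\top y-y^\top e_i ,$$
which takes $O(s)$ time for each $i$. Using blocks as in Theorem 2, and a binary tree for the sum $v^\top y$ and for the minimum, an iteration takes $O(ns/P+\log P)$ time. Only a constant number of arrays of length $n$ are stored. $\square$
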